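# The Cost of Unknown Segments in Clustered Generalized Linear Models: A Percolation Formula for Segments Without Small Holes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Clustered generalized linear models segment the data along a neighbor graph and fit one coefficient vector per segment. Their theory aims at the oracle property, under which the coefficients are estimated as well as if the segments were known. We determine how closely any estimator can approach this goal. We consider one observation at each of $N$ nodes, bounded iid predictors, a known number of identifiable segments of linear size, and a connected bounded-degree graph with small separators. The segment boundaries have $o(N)$ edges, and the target segment has no small holes. In this setting, the local asymptotic minimax information equals the oracle information minus an explicit matrix times a site percolation probability. A one-step estimator, tuned by bounds on the boundary and hole sizes, attains it. With two segments, the percolation parameter is $1/(1+\chi^2)$, where $\chi^2$ is the divergence between the two models. On the triangular lattice, the oracle variance is then attainable if and only if $\chi^2\ge1$.

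**KEYWORDS:** Efficiency bound; Network lasso; Oracle property; Percolation; Segmentation

## 1. Introduction

A seller who predicts purchases from price quotes may need different regression models for different groups of requests. The groups are rarely known, and each request yields only one response. Chu et al. (2020) handled this problem by joining similar requests in a graph and fusing their generalized linear model (GLM) coefficients with adaptive weights. Their Theorem 1 states, under regularity conditions, that the segments are recovered and that the coefficient estimates have the oracle normal limit. This raises a question about all methods: how much information on a coefficient is lost because its segment is unknown?

Several lines of work bear on this question. Ma and Huang (2017) and Wang, Zhu, and Zhang (2019) showed that the oracle estimator is a local minimizer of a concave fusion objective. Such a result does not say that the data can identify that minimizer. Fan and Guan (2018) and Rosen and Xu (2026) bounded the mean squared error over all nodes. Yu, Madrid Padilla, and Rinaldo (2022) found, for two segments and up to a logarithm, the minimax number of misassigned nodes. These results give rates and leave the best variance for a segment's coefficient undetermined.

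Percolation has entered statistics in related problems. Arias-Castro and Grimmett (2013) used it to detect anomalous clusters, following work on path detection by Arias-Castro et al. (2008); see also Chatterjee and Zeitouni (2018). Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) bounded the information between hidden labels by connection probabilities. Here the labels are nuisance parameters, and the relation to percolation is an equality. To our knowledge, it is the first exact efficiency bound under a connectivity constraint on the segments.

The contributions, all under the conditions of Section 2, are as follows.

First, we compute the projection of the score onto the likelihood ratios of all connected intrusions into a segment. It is given by percolation polynomials evaluated at functions of the data.

Second, we prove a lower bound for all estimators. When the associated percolation is supercritical, the oracle limit fails along some admissible sequence of segmentations for almost every coefficient value.

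Finally, we construct an estimator that attains the bound. When there is no percolation, it has the oracle limit even if the boundary fraction tends to zero arbitrarily slowly.

Section 2 sets out the model. Section 3 derives the bound, and Section 4 gives the estimator. Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. Review of the Clustered GLM

Let $G_N$ be a graph on $N$ nodes, built from the clustering features. Node $i$ has an unknown label $c_i\in\{1,\dots,K\}$. The graph and labels are nonrandom, and $K\ge2$ is fixed and known. The observations $W_i=(z_i,y_i)$ are independent, and the predictors $z_i\in\mathbb R^q$ have a common unknown law. The conditional density of $y_i$ is $f_{\beta_{c_i}}$, where

$$f_\beta(W)=\exp\{y\,z^T\beta-b(z^T\beta)\}$$

relative to a fixed measure. The network lasso (Hallac, Leskovec, and Boyd 2015) and its adaptive version fit this model by penalizing coefficient differences along edges.

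We estimate $\beta_1$. Write $\tau=(\beta_1,\dots,\beta_K)$, and let $n$ be the size of segment 1. Let $X_N(M)$ be a smallest set of nodes whose removal leaves components with at most $M$ nodes. We assume the following.

**(A1)** The graph $G_N$ is connected, has degrees at most $\Delta$, and satisfies $\lim_{M\to\infty}\limsup_N|X_N(M)|/N=0$.

**(A2)** The predictor $z$ is bounded, $E\,zz^T$ is positive definite, and $b$ is finite on $\mathbb R$ with $b''>0$.

**(A3)** The parameter $\tau$ is interior to a known product $\Theta$ of closed balls. At each point of $\Theta$, the $K(q+1)$ functions $f_{\beta_k}$ and $\partial f_{\beta_k}/\partial\beta_{kj}$ are linearly independent. For a known $\alpha\in(0,1/K)$, the mixture $\sum_k\pi_kf_{\beta_k}$ determines $(\pi,\tau)$ among all $\tau\in\Theta$ and probability vectors with $\min_k\pi_k\ge\alpha$.

Condition (A1) holds for connected components of nearest-neighbor graphs with a fixed number of neighbors in a fixed dimension (Miller et al. 1997). It also holds for *grids*. By these we mean cubic boxes in $\mathbb Z^d$ with $d\ge2$, and square boxes in the triangular and eight-neighbor lattices.

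For small balls, the last part of (A3) follows from the linear independence by compactness. That independence holds for distinct normal means. It also holds for logistic models with $z=(1,x^T)^T$, nonzero slopes, and $\beta_k\ne\pm\beta_l$, when $x$ has a positive density on an open set (Fukumizu 1996).

**Definition.** Let $\delta_N\to0$ and $m_N\to\infty$. A sequence of labelings is *$(\delta_N,m_N)$-admissible* if

1. each segment's fraction of the nodes has lower limit greater than $\alpha$;
2. at most $\delta_NN$ edges join different segments;
3. every connected component of $S(c)=\{i:c_i\ne1\}$ has at least $m_N$ nodes.

It is *admissible* if this holds for some such $\delta_N$ and $m_N$.

The third condition says that segment 1 has no small holes. It holds whenever the other segments are connected. No smoothness of the boundary is required.

## 3. The Proposed Efficiency Bound

### 3.1. The Boundary Problem

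Chu et al. (2020) use a GLM refitted on the estimated segments as a benchmark free of shrinkage. Refitting does not remove the effect of misassigned nodes, and such nodes cannot be avoided. If two candidate labelings differ at one node, the total variation distance between their laws is a constant below one. No method can then recover both with probability tending to one.

Let $E_k$ denote expectation for an observation with label $k$. Write

$$s=z\{y-b'(z^T\beta_1)\},\qquad I=E_1ss^T.$$

Each node of segment $k$ included in the fit adds $E_ks$ to the mean of the pooled score. This vector is nonzero, because strict monotonicity of $b'$ gives $(\beta_k-\beta_1)^TE_ks>0$. About $\sqrt N$ such nodes are enough to shift the limit law. We therefore estimate their total contribution and subtract it.

### 3.2. The Percolation Score

Put $L_k=f_{\beta_k}/f_{\beta_1}$, and define

$$\xi=(L_2-1,\dots,L_K-1)^T,\qquad \Gamma=E_1\xi\xi^T,\qquad H=E_1s\xi^T.$$

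The columns of $\Gamma$ are $E_k\xi$, and those of $H$ are $E_ks$, so $H\neq0$. By (A3), both $\Gamma$ and $I-H\Gamma^{-1}H^T$ are positive definite. Set

$$p=\frac{\mathbf 1^T\Gamma^{-1}\mathbf 1}{1+\mathbf 1^T\Gamma^{-1}\mathbf 1},\qquad \zeta=p+(1-p)\mathbf 1^T\Gamma^{-1}\xi. \tag{1}$$

The constant terms in $\zeta$ cancel, and direct calculation gives

$$\zeta\in\operatorname{span}(L_2,\dots,L_K),\qquad E_1\zeta=p,\qquad E_k\zeta=1\quad(k\ge2). \tag{2}$$

On average, then, $\zeta$ behaves like a site that is open with probability $p$ in segment 1 and always open elsewhere. For $K=2$, $\Gamma$ is the divergence $\chi^2=E_1(L_2-1)^2$, and $p=1/(1+\chi^2)$.

Fix a set $D$ of *root* nodes, and call each component $B$ of $G_N-D$ a *block*. A set $A\subseteq B$ is *attached* if each of its components is adjacent to $D$. The empty set is attached. A labeling $a$ of $B$ is attached if $\{i:a_i\ne1\}$ is attached. Its likelihood ratio against the all-one labeling is $L_a=\prod_{i\in B}L_{a_i}(W_i)$.

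Let $\mathbb P_p$ denote site percolation, in which nodes are open independently with probability $p$. For $\omega\in\{0,1\}^B$, let $e_i(\omega)$ indicate that some self-avoiding path from $i$ to $D$ has all its interior nodes in $B$ and open. We identify $e_i$ with its unique multilinear polynomial, which does not involve $\omega_i$.

Substitute $\zeta(W_j)$ for $\omega_j$, and define

$$U_B=\sum_{i\in B}e_i(\zeta)\,\xi(W_i),\qquad \psi_B=\sum_{i\in B}s(W_i)-H\Gamma^{-1}U_B. \tag{3}$$

Also put

$$\nu_B=\sum_{i\in B}\mathbb P_p(e_i=1),\qquad J_B=|B|\,I-\nu_BH\Gamma^{-1}H^T. \tag{4}$$

**Lemma 1.** Under (A2) and (A3), the following hold for any block of any finite graph.

1. $U_B=\sum_au_aL_a$ for nonrandom vectors $u_a$, with the sum over attached labelings.
2. $E_a\psi_B=0$ for every attached labeling $a$.
3. Under the all-one labeling, $E_1\psi_B\psi_B^T=E_1\{\psi_B\sum_{i\in B}s(W_i)^T\}=J_B$.

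Thus $\psi_B$ is exactly the residual of the score after projection onto the attached likelihood ratios. Part 1 yields the lower bound, and part 2 yields the estimator.

### 3.3. Limits on Parameter Estimation

Let $\mathcal O_i$ be the open cluster of $i$ in $G_N$ when $i$ is declared open. Define the *profile* of a sequence of labelings by

$$\vartheta_r(p)=\lim_{N\to\infty}\frac1n\sum_{i:c_i=1}\mathbb P_p(|\mathcal O_i|>r),\qquad \vartheta(p)=\lim_{r\to\infty}\vartheta_r(p).$$

For fixed $r$, these averages are polynomials in $p$ of bounded degree with bounded coefficients. The limits therefore exist along a subsequence, uniformly in $p$ for each $r$. We assume that they exist. On a grid they always do, and $\vartheta(p)=\theta(p)/p$. Here $\theta(p)$ is the probability that the origin of the infinite lattice lies in an infinite open cluster.

The efficient information is

$$\boxed{\,I_*=I-\vartheta(p)\,H\Gamma^{-1}H^T.\,} \tag{5}$$

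Write $P_{h,c}$ for the law with labeling $c$ and with $\beta_1$ replaced by $\beta_1+h/\sqrt n$. A nonnegative loss is *subconvex* if its sublevel sets are closed, convex, and symmetric.

**Theorem 1.** Assume (A1)–(A3). Let $c^0$ be an admissible sequence with profile $\vartheta$ and with $n$ nodes in segment 1. There are classes $\mathcal C_N$ of labelings, independent of $\tau$, whose members differ from $c^0$ at $o(N)$ nodes and are admissible with common $\delta_N,m_N$, such that every estimator $T_N$ satisfies the following.

1. *Local minimax bound.* For every subconvex loss $\ell$,
$$\sup_F\ \liminf_{N\to\infty}\ \max_{h\in F,\ c\in\mathcal C_N}E_{h,c}\,\ell\{\sqrt n(T_N-\beta_1)-h\}\ \ge\ E\,\ell\{\mathcal N(0,I_*^{-1})\}, \tag{6}$$
where $F$ ranges over finite subsets of $\mathbb R^q$.
2. *Failure at fixed coefficients.* Fix $\beta_2,\dots,\beta_K$. For Lebesgue-almost every $\beta_1$ with $\vartheta(p)>0$, there is a sequence $c\in\mathcal C_N$ along which $\sqrt n(T_N-\beta_1)$ does not converge in law to $\mathcal N(0,I^{-1})$.

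On a grid with $S(c^0)$ connected, $S(c)$ can be taken connected for every $c\in\mathcal C_N$.

The estimator in Theorem 1 may know $\beta_2,\dots,\beta_K$ and the predictor law. The second part shows that, in the supercritical range, an oracle theorem needs further restrictions on the shapes of the segments, whatever weights and tuning are used.

## 4. The Percolation-Based One-Step Algorithm

Given $\delta_N$ and $m_N$, set

$$R=\left\lfloor\min\left\{m_N,\ \log N,\ \frac{\log(1/\delta_N)}{\log(2\Delta)}\right\}\right\rfloor,\qquad M=\lfloor\sqrt R\rfloor. \tag{7}$$

We regard (1), (3), and (4) as functions of $\eta=(\tau,I,\Gamma,H)$, with the three matrices treated as free parameters.

**Step 1.** Ignore the graph and compute the $\sqrt N$-consistent mixture estimate of $\eta$ described in Section S.4. Round its entries to multiples of $N^{-1/2}$, and call the result $\tilde\eta$.

**Step 2.** Form blocks using the roots $D=X_N(M)$. Any set of $o(N)$ roots leaving blocks of size at most $M$ may be used instead.

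**Step 3.** For each block $B$, fix a set $\Lambda_B$ of $R$ nodes outside $B$ such that $B\cup\Lambda_B$ is connected. Put $g_B=1$ if, at $\tilde\tau$,
$$\prod_{i\in\Lambda_B}L_k(W_i)<1\quad\text{for all }k\ge2.$$
Otherwise put $g_B=0$.

**Step 4.** Return
$$\hat\beta_1=\tilde\beta_1+\hat J^{-1}\sum_Bg_B\psi_B(\tilde\eta),\qquad \hat J=\sum_Bg_BJ_B(\tilde\eta).$$
If a required matrix is not positive definite, return $\tilde\beta_1$.

The rounding is Le Cam's device, and Step 3 is a local form of sample splitting (Schick 1986). Given the pilot estimate and the roots, the computation takes $N^{1+o(1)}$ operations.

**Theorem 2.** Assume (A1)–(A3). Take any $(\delta_N,m_N)$-admissible sequence with profile $\vartheta$, and any true parameters $\tau_N\to\tau$. Then there are nonrandom matrices $J_N$ such that

$$J_N^{1/2}(\hat\beta_1-\beta_{1,N})\to_d\mathcal N(0,\mathrm{Id}),\qquad \hat J=J_N+o_P(N).$$

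Every limit point $J$ of $J_N/n$ satisfies $I_*\preceq J\preceq I$. Consequently, when tuned to the classes of Theorem 1, $\hat\beta_1$ attains equality in (6) for every bounded continuous subconvex loss.

If every segment is connected, the algorithm applies to each segment in turn. If every segment's percolation probability vanishes, the joint limit is the block-diagonal oracle law sought by Chu et al. (2020). It is reached without recovering the labels.

## 5. Examples

### 5.1. The Phase Transition on Grids

Say that the oracle variance is *attainable* at $\tau$ if, for every $\delta_N\to0$ and $m_N\to\infty$, some estimator has the limit $\mathcal N(0,I^{-1})$ along all $(\delta_N,m_N)$-admissible sequences and all $\tau_N=\tau+O(N^{-1/2})$.

**Corollary 1.** On a grid, under (A2) and (A3), the oracle variance is attainable if and only if $\theta(p)=0$.

For two logistic models with purchase probabilities $\mu_1(z)$ and $\mu_2(z)$, the relevant divergence is

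$$\chi^2=E\,\frac{(\mu_2-\mu_1)^2}{\mu_1(1-\mu_1)}.$$

For two unit-variance normal models whose means differ by $\kappa$, formula (5) becomes

$$I_*=1-\theta(e^{-\kappa^2})\,\frac{\kappa^2}{1-e^{-\kappa^2}}.$$

As $\kappa\to0$, the ratio of the best variance to the oracle variance tends to infinity.

**Table 1.** Thresholds for two segments. The oracle variance is attainable above the critical separation and unattainable below it.

| Lattice | Critical probability $p_c$ | Critical $\chi^2$ | Critical normal gap |
|---|---|---|---|
| Square | $\approx0.593$ | $\approx0.687$ | $\approx0.723$ |
| Triangular | $1/2$ | $1$ | $\sqrt{\log2}$ |
| Eight-neighbor | $\approx0.407$ | $\approx1.455$ | $\approx0.948$ |

The approximate entries use the numerical estimate of Newman and Ziff (2000) and the fact that the first and third critical probabilities sum to one (Russo 1981).

On the triangular lattice, $\theta(p)=0$ exactly when $p\le1/2$ (Kesten 1982). The criterion is therefore exactly $\chi^2\ge1$. Moreover, $\theta(p)=(p-1/2)^{5/36+o(1)}$ as $p\downarrow1/2$ (Smirnov and Werner 2001). In the normal example, the information loss is thus $(1-\chi^2)^{5/36+o(1)}$ as $\chi^2\uparrow1$.

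### 5.2. Two Connected Segments

Admissibility allows segment 1 itself to be disconnected. A loss can remain when this is forbidden.

**Corollary 2.** Take $K=2$ on the eight-neighbor grid, and assume (A2) and (A3). There are admissible classes in which both segments are connected and both conclusions of Theorem 1 hold with $\vartheta(p)$ replaced by $\theta_{\rm sq}(p)/(2p)$. Here $\theta_{\rm sq}$ refers to the square lattice.

For two connected segments on this grid, the oracle variance is therefore unattainable below the first threshold in Table 1 and attainable above the third.

## 6. Discussion

Formula (5) interpolates between two familiar quantities. At $\vartheta=0$ it is the oracle information. At $\vartheta=1$ it is the information left after allowing for small unknown proportions of the other models. The constraint on holes saves exactly the fraction $1-\vartheta$ of that loss.

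The results have several limits. The least favorable labelings have long boundaries, of order $N/(\log N)^{1/3}$ in our planar construction. We do not determine the bound for a prescribed smaller boundary size. The estimator needs valid bounds $\delta_N$ and $m_N$, and Theorem 2 does not cover the stray small components that a curve may cut from a random neighbor graph. The tuning (7) is asymptotic, and we make no finite-sample claim.

The exact bound when all segments must be connected remains open. Theorem 2 still applies in that case, but Corollary 2 leaves a gap.

## Supplementary Materials

Projection onto likelihood ratios goes back to Barankin (1949), and least favorable submodels are standard in efficiency theory (Bickel et al. 1993). Turning signed coefficients into priors is a familiar lower-bound device (Lepski, Nemirovski, and Spokoiny 1999). Unbiased polynomials indexed by paths are used for community detection by Hopkins and Steurer (2017). The new ingredient here is the exact projection in Lemma 1.

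### S.1. Proof of Lemma 1 and Two Estimates

*Part 1.* By inclusion–exclusion, $e_i$ is a linear combination of monomials $\prod_{j\in A}\omega_j$. Each $A$ is the union of the interiors of a nonempty collection of paths from $i$ to $D$. Hence $i\notin A$, and both $A$ and $A\cup\{i\}$ are attached. By (2),
$$\{L_k(W_i)-1\}\prod_{j\in A}\zeta(W_j)$$
is a combination of ratios $L_a$ with $\{j:a_j\ne1\}$ equal to $A$ or $A\cup\{i\}$.

*Part 2.* Let $A=\{j:a_j\ne1\}$. Multilinearity, independence, and (2) give
$$E_ae_i(\zeta)=\mathbb P_p(e_i=1\mid\text{all nodes of }A\text{ are open}).$$
This equals one for $i\in A$. For $i\notin A$, we have $E_a\xi(W_i)=0$. Since $e_i(\zeta)$ is independent of $W_i$, it follows that $E_aU_B=\sum_{i\in A}E_{a_i}\xi$. Now use $H\Gamma^{-1}E_k\xi=E_ks$ and $E_1s=0$.

*Part 3.* The expectation $E_1\{e_i(\zeta)\xi(W_i)s(W_j)^T\}$ vanishes for $j\ne i$. For $j=i$, it equals $\mathbb P_p(e_i=1)H^T$. This proves the second equality. Parts 1 and 2 give $E_1\psi_BU_B^T=0$, which proves the first. ∎

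*Moment estimate.* Below, $C$ denotes constants independent of $N$ and of the block. By (A2), the functions $s,L_k,\zeta$ and their first two parameter derivatives are bounded by $Ce^{C|y|}$, locally uniformly in the parameters. This envelope has all moments under each model.

If $|B|\le M$, then $e_i$ has at most $2^M$ coefficients, each of size at most $2^M$ by Möbius inversion. It follows that $\sum_a\|u_a\|\le e^{CM}$. The same bound holds, under every labeling, for any fixed moment of $L_a$ and $\psi_B$ and of the local suprema of their first two derivatives. It also holds for $J_B$ and its derivative. We always have $M=o(\log N)$, so $e^{CM}=N^{o(1)}$.

*Percolation estimate.* Suppose all blocks have at most $M$ nodes. For $i\notin D$,

$$\mathbb P_p(|\mathcal O_i|>M)\le\mathbb P_p(e_i=1)\le\mathbb P_p(|\mathcal O_i|>r)+\mathbf 1\{\operatorname{dist}(i,D)\le r\}. \tag{8}$$

Indeed, a cluster with more than $M$ nodes must reach $D$. Conversely, a path to $D$ from a node at distance greater than $r$ has more than $r$ nodes outside $D$. If $o(N)$ edges leave $D$, the indicators in (8) sum to $o(N)$ for each fixed $r$, since degrees are bounded.

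### S.2. A Least Favorable Family

**Lemma 2.** Assume (A2) and (A3). In arbitrary graphs on $N$ nodes, take root sets $D$ whose blocks have at most $M=o(\log N)$ nodes. Suppose that
$$n\sim N-|D|,\qquad \liminf n/N>0,\qquad n^{-1}\sum_B\nu_B\to\vartheta(p).$$
Fix labels from $\{2,\dots,K\}$ on $D$. Let $\mathcal C_N$ consist of their extensions that are attached in every block and have at most $N^{4/5}$ labels other than 1 outside $D$.

Then there are mixtures $Q_{N,h}$ of the laws $P_{h,c}$, whose mixing weight on $\mathcal C_N$ tends to one, such that under $Q_{N,0}$,

$$\log\frac{dQ_{N,h}}{dQ_{N,0}}=h^TZ_N-\tfrac12h^TI_*h+o_P(1),\qquad Z_N\to_d\mathcal N(0,I_*). \tag{9}$$

*Proof.* Fix $h$, and label the blocks independently. Give each attached labeling $a\not\equiv1$ the probability

$$w_h(a)=N^{-1/4}\|u_a\|-n^{-1/2}h^TH\Gamma^{-1}u_a,$$

and give the remaining mass to $a\equiv1$. For large $N$, the displayed weights are nonnegative and sum to at most $N^{-1/4+o(1)}$. The expected number of labels other than 1 outside $D$ is at most $N^{3/4+o(1)}$. Markov's inequality shows that the weight of $\mathcal C_N$ tends to one.

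The observations on $D$ do not involve $h$. Relative to the all-one law at $\beta_1$, the density of block $B$ is

$$\rho_{B,h}=\sum_aw_h(a)L_a\prod_{i:a_i=1}\frac{f_{\beta_1+h/\sqrt n}(W_i)}{f_{\beta_1}(W_i)}.$$

Since $\sum_au_a=E_1U_B=0$, Lemma 1 gives
$$\sum_aw_h(a)L_a=\rho_{B,0}-n^{-1/2}h^TH\Gamma^{-1}U_B.$$
Now expand the product to first order in $h/\sqrt n$. The labelings $a\not\equiv1$ have total weight at most $N^{-1/4+o(1)}$, so

$$\rho_{B,h}=\rho_{B,0}+n^{-1/2}h^T\psi_B+r_B,\qquad \|r_B\|_4\le N^{-3/4+o(1)}.$$

The norm is taken under the all-one law, and the bound is uniform over blocks. We also have $E_1r_B=0$, $\rho_{B,0}\ge1/2$, and $\|\rho_{B,0}-1\|_4\le N^{-1/4+o(1)}$.

Under $Q_{N,0}$, the vectors $\psi_B/\rho_{B,0}$ are independent and centered. Their covariances are
$$E_1(\psi_B\psi_B^T/\rho_{B,0})=J_B+O(N^{-1/4+o(1)}),$$
and their fourth moments are at most $N^{o(1)}$. Since $n^{-1}\sum_BJ_B\to I_*$, Lyapunov's theorem gives
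$$Z_N:=n^{-1/2}\sum_B\psi_B/\rho_{B,0}\to_d\mathcal N(0,I_*).$$

Put $Y_B=\rho_{B,h}/\rho_{B,0}-1$. The sum $\sum_Br_B/\rho_{B,0}$ is centered with variance at most $N^{-1/2+o(1)}$. Therefore $\sum_BY_B=h^TZ_N+o_P(1)$ and $\sum_BEY_B^2\to h^TI_*h$.

Furthermore, $\sum_BEY_B^4\le N^{-1+o(1)}$. Hence $\max_B|Y_B|\to0$ and $\sum_BY_B^2\to h^TI_*h$ in probability. Expanding $\sum_B\log(1+Y_B)$ proves (9). ∎

### S.3. Proof of Theorem 1

*The classes.* By a diagonal argument, choose $M\to\infty$ so slowly that $M=o(\log N)$ and

$$\sup_p\Big|n^{-1}\sum_{i:c_i^0=1}\mathbb P_p(|\mathcal O_i|>M)-\vartheta_M(p)\Big|\to0. \tag{10}$$

By (A1), $\varepsilon_N=|X_N(M)|/N$ tends to zero, and it is at least $1/N$. Enlarge each node of $X_N(M)$ to a connected set of $\lceil\varepsilon_N^{-1/2}\rceil$ nodes. The union $X'$ of these sets has $o(N)$ nodes.

Put $D=S(c^0)\cup X'$. Keep the labels on $S(c^0)$, and give label 2 to the rest of $D$. The size of the smallest component of $D$ tends to infinity, and $o(N)$ edges leave $D$.

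Take $\mathcal C_N$ from Lemma 2. It does not depend on $\tau$. Its members differ from $c^0$ at no more than $|X'|+N^{4/5}$ nodes, and every component of $S(c)$ contains a component of $D$. They are therefore admissible with common $\delta_N,m_N$.

By (8) and (10), $n^{-1}\sum_B\nu_B$ has lower limit at least $\vartheta(p)$ and upper limit at most $\vartheta_r(p)$ for every $r$. It converges to $\vartheta(p)$, so Lemma 2 applies.

On a grid of dimension $d$, we may instead put $w=\lfloor(\log N)^{1/(d+1)}\rfloor$ and let $X'$ contain the nodes with some coordinate divisible by $w$. This set is connected, has $O(N/w)$ nodes, and leaves blocks of size at most $M=w^d$. Condition (10) holds because only $o(N)$ nodes lie within distance $M$ of the sides. A connected $S(c^0)$ is too large to avoid $X'$. Hence $D$ and every $S(c)$ are connected.

*Part 1.* We use the Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). It states that (9), with $I_*$ nonsingular, implies
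$$\sup_F\liminf_N\max_{h\in F}E_{Q_{N,h}}\ell(V_N-h)\ge E\,\ell\{\mathcal N(0,I_*^{-1})\}$$
for all statistics $V_N$ and all subconvex $\ell$.

Apply this to $V_N=\sqrt n(T_N-\beta_1)$ and the loss $\min(\ell,t)$. The risk under $Q_{N,h}$ exceeds the maximum risk over $\mathcal C_N$ by at most $o(1)$. Letting $t\to\infty$ gives (6).

*Part 2.* We follow the classical Le Cam–Bahadur argument on superefficiency. Consider the bounded Lipschitz distance between $\mathcal N(0,I(\beta)^{-1})$ and the law of $\sqrt n(T_N-\beta)$ when $\beta_1=\beta$. Let $\phi_N(\beta)\le2$ be its maximum over $\mathcal C_N$.

Let $\mathcal E$ be the measurable set of interior values $\beta$ at which $\vartheta(p)>0$ and $\phi_N(\beta)\to0$. It suffices to show that $\mathcal E$ is null. For each coordinate vector $h$, dominated convergence and continuity of translation in $L^1$ give

$$\int_{\mathcal E}\phi_N(\beta+h/\sqrt n)\,d\beta\le\int_{\mathcal E}\phi_N(\beta)\,d\beta+2\operatorname{Leb}\{(\mathcal E+h/\sqrt n)\setminus\mathcal E\}\to0.$$

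Suppose $\mathcal E$ has positive measure. Then there are $\beta\in\mathcal E$ and a subsequence along which $\phi_N(\beta+h/\sqrt n)\to0$ for all $q$ coordinate vectors. Choose one with $H^Th\ne0$, so that $h^TI_*h<h^TIh$.

Along this subsequence, $\sqrt n(T_N-\beta)$ tends to $\mathcal N(0,I^{-1})$ under $Q_{N,0}$ and to $\mathcal N(h,I^{-1})$ under $Q_{N,h}$. The total variation distance between the two mixtures therefore has lower limit at least $2\Phi(\sqrt{h^TIh}/2)-1$, where $\Phi$ is the standard normal distribution function. By (9), it converges to the smaller number $2\Phi(\sqrt{h^TI_*h}/2)-1$. This is a contradiction. ∎

### S.4. Proof of Theorem 2

*The pilot estimate.* Write $\lambda=(\pi,\tau)$ for a point of the compact convex set in (A3), and $P_\lambda$ for the corresponding mixture law of $W$. Enumerate the rational rectangles in $\mathbb R^{q+1}$ as $A_1,A_2,\dots$. We claim that, for some integer $t$ and all $\lambda,\lambda'$,

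$$\max_{j\le t}|P_\lambda(A_j)-P_{\lambda'}(A_j)|\ge\|\lambda-\lambda'\|/t. \tag{11}$$

Otherwise, take a violating pair for each $t$. Pass to a subsequence along which both points and their normalized difference converge. The two limits give the same mixture, so they coincide. The derivative of $P_\lambda$ in the limiting direction then vanishes on every rectangle. This contradicts the linear independence in (A3).

Let $\tilde\lambda$ minimize
$$F_N(\lambda)=\sum_{j\ge1}2^{-j}\Big|N^{-1}\sum_i\big[\mathbf 1\{W_i\in A_j\}-P_\lambda(A_j\mid z_i)\big]\Big|.$$
This does not use the predictor law. Let $\lambda_N$ consist of the true segment fractions and coefficients. Each average inside $F_N(\lambda_N)$ is centered with variance at most $1/N$, so $F_N(\lambda_N)=O_P(N^{-1/2})$.

For $j\le t$, the gradient of $N^{-1}\sum_iP_\lambda(A_j\mid z_i)$ converges to that of $P_\lambda(A_j)$, uniformly in $\lambda$, by the uniform law of large numbers. Thus, with probability tending to one, (11) holds for these empirical averages with $2t$ in the denominator. The triangle inequality gives
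$$2^{-t}\|\tilde\lambda-\lambda_N\|/(2t)\le F_N(\tilde\lambda)+F_N(\lambda_N)=O_P(N^{-1/2}).$$

Estimate $I,\Gamma,H$ by averaging the corresponding conditional expectations given $z_i$, evaluated at $\tilde\tau$. These are bounded and Lipschitz in $\tau$, uniformly in $z$. Hence $\tilde\eta-\eta_N=O_P(N^{-1/2})$, where $\eta_N$ is the true value.

After rounding, $\tilde\eta$ lies with arbitrarily high probability in a nonrandom set of bounded cardinality within $O(N^{-1/2})$ of $\eta_N$. It therefore suffices to prove (13) and (14) below with $\tilde\eta$ replaced by an arbitrary nonrandom sequence $\eta'=\eta_N+O(N^{-1/2})$.

*Block selection.* Since $M<m_N$ for large $N$, no component of $S(c)$ fits inside a block. The true labeling is therefore attached in every block. By Lemma 1, $E\psi_B(\eta_N)=0$ for all $B$.

Let $g_B^*$ indicate that $B$ lies in segment 1. Distinct models have Hellinger affinity below one. By continuity, there is $\gamma<1$ such that $E_k(f_{\beta_l'}/f_{\beta_k'})^{1/2}\le\gamma$ for all $k\ne l$ and large $N$. If $B\cup\Lambda_B$ has a single label, Markov's inequality gives $P(g_B\ne g_B^*)\le K\gamma^R$.

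Every other set $B\cup\Lambda_B$ contains a boundary edge, whose endpoints are within distance $R$ of $B$. There are at most $\delta_NN\Delta^{R+1}$ such blocks. By (7), for every fixed $C$,

$$Re^{CM}\sum_BP(g_B\ne g_B^*)\le NRe^{C\sqrt R}\,(K\gamma^R+\Delta2^{-R})=o(N). \tag{12}$$

Put $J_N=\sum_Bg_B^*J_B(\eta_N)$. The moment estimate and (12) give

$$\hat J=J_N+o_P(N). \tag{13}$$

*Selection errors.* Let $V_B=(g_B-g_B^*)\psi_B(\eta_N)$. Suppose $B'\ne B$ does not meet $\Lambda_B$. Then $\psi_{B'}(\eta_N)$ is centered and independent of $(V_B,g_{B'})$, so $EV_B^TV_{B'}=0$. Each $V_B$ is thus correlated with at most $R$ others.

Since $g_B$ is independent of the data in $B$, (12) yields
$$E\Big\|\sum_BV_B\Big\|^2\le(R+1)\sum_BE\|V_B\|^2=o(N).$$
The same independence gives
$$\sum_BE\big\|(g_B-g_B^*)\{\psi_B(\eta')-\psi_B(\eta_N)\}\big\|\le N^{-1/2}e^{CM}\sum_BP(g_B\ne g_B^*)=o(\sqrt N).$$
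Therefore $\sum_Bg_B\psi_B(\eta')=\sum_Bg_B^*\psi_B(\eta')+o_P(\sqrt N)$.

*Linearization.* Consider a block with $g_B^*=1$. If its data were drawn with coefficient $\beta_1'$, then $\psi_B(\eta')$ would have mean zero, whatever the matrices in $\eta'$. This is because $s$ and $\xi$ would be centered and $e_i$ omits $W_i$. Hence, by Taylor expansion and part 3 of Lemma 1,

$$E\psi_B(\eta')=-E\Big[\psi_B(\eta')\Big\{\prod_{i\in B}\frac{f_{\beta_1'}(W_i)}{f_{\beta_{1,N}}(W_i)}-1\Big\}\Big]=-J_B(\eta_N)(\beta_1'-\beta_{1,N})+O(N^{-1+o(1)}).$$

The differences $\psi_B(\eta')-\psi_B(\eta_N)$ are independent across blocks and have total variance at most $N^{o(1)}$. Combining these facts gives

$$\sum_Bg_B\psi_B(\eta')=\sum_Bg_B^*\psi_B(\eta_N)-J_N(\beta_1'-\beta_{1,N})+o_P(\sqrt N). \tag{14}$$

*The limit.* The blocks with $g_B^*=1$ cover all but $|D|+M\delta_NN=o(N)$ nodes of segment 1. By (8) and the uniform convergence defining $\vartheta_r$,
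$$\limsup_Nn^{-1}\sum_Bg_B^*\nu_B\le\vartheta_r(p)\quad\text{for every }r.$$
Every limit point of $J_N/n$ thus lies between $I_*$ and $I$, and is positive definite. Equations (13) and (14) now give

$$\hat\beta_1-\beta_{1,N}=J_N^{-1}\sum_Bg_B^*\psi_B(\eta_N)+o_P(N^{-1/2}).$$

The summands are independent and centered, have total covariance $J_N$, and have fourth moments at most $N^{o(1)}$. Lyapunov's theorem proves the normal limit. The sum uses only observations from segment 1, so the estimators for different segments are asymptotically independent when the theorem applies to each.

All sequences from $\mathcal C_N$ have the same profile as $c^0$. By Anderson's lemma, the expected subconvex loss of a centered normal vector is monotone in its covariance. The limiting risk of $\hat\beta_1$ is therefore at most the right side of (6). ∎

### S.5. Proofs of the Corollaries

*Corollary 1.* If $\theta(p)=0$, Theorem 2 gives $J_N/n\to I$. Otherwise, choose $v$ with $v^TI_*^{-1}v>v^TI^{-1}v$. Apply (6) with $\ell(x)=\min\{(v^Tx)^2,1\}$, taking $c^0$ to be $K$ parallel slabs of nearly equal size. The lower bound strictly exceeds the oracle risk. ∎

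*Corollary 2.* Start with label 2 on the left half of the box and label 1 on the right half. Call a node even or odd according to the sum of its coordinates.

The odd nodes on the right are connected through diagonals, and every even node on the right is adjacent to one of them. Segment 1 thus stays connected however its even nodes are relabeled. Form $G'$ by deleting all edges at the odd nodes on the right. In $G'$, the even nodes on the right form a piece of a rotated square lattice.

Put $w=\lfloor(\log N)^{1/3}\rfloor$. Let $D$ contain the left half, together with the even nodes in every complete pair of rows or columns $\{jw,jw+1\}$ of the right half. Give all of $D$ label 2. Each pair contributes a zigzag path. The horizontal paths reach the left half, and the vertical paths meet the horizontal ones, so $D$ is connected. It has $O(N/w)$ nodes on the right, and its blocks in $G'$ have at most $w^2$ nodes.

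The odd nodes on the right have $e_i=0$ and keep label 1 in every attached labeling. They make up asymptotically half of segment 1. Applying (8) in $G'$ gives
$$n^{-1}\sum_B\nu_B\to\theta_{\rm sq}(p)/(2p).$$
Lemma 2, applied in $G'$, produces admissible classes in which both segments are connected in the original grid. The proofs of parts 1 and 2 of Theorem 1 use only Lemma 2, so they apply unchanged. ∎
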